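# The optimal decoupled value for mean-field control in continuous time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the infimum over policies of the decoupled value function $V^\pi(t,x,\mu)$, which serves as the critic in actor-critic methods for mean-field control. This infimum is the best that a planner can do for an agent starting from $x$ when the whole population must follow the same feedback. For drift control with nondegenerate additive noise, $m$ controls and a control cost of growth $p\ge2$, we prove that this anonymity constraint is free for all data if and only if $p\le m$. A single feedback can then steer the agent and the rest of the population independently. For all $m$ and $p$, a policy that is optimal at every point can exist only if the mean-field term of its policy gradient vanishes. We also compute the infimum in the fully actuated linear-quadratic case, where it differs from the quadratic formula stated in the literature.

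## 1 Introduction

In *mean-field control* (MFC), a planner chooses one decision rule for a large population of interacting agents so as to minimise their average cost. The value of this problem is a function of time and of the population distribution, and it satisfies a dynamic programming principle on the Wasserstein space. We refer to [8], [14] for the theory.

Learning methods for MFC work either with this averaged value, as in [15], or with the *decoupled* value $V^\pi(t,x,\mu)$, built on the flow of [7]. The latter is the cost of a tagged agent starting from $x$ in a population starting from $\mu$, when everybody follows the policy $\pi$. Frikha, Germain, Laurière, Pham and Song [10] take it as their critic and derive a policy gradient formula for it. They also consider

$$v(t,x,\mu)=\inf_\pi V^\pi(t,x,\mu),$$

and their Theorem B.1 states that in the linear-quadratic (LQ) case $v$ is quadratic and is attained everywhere by one Gaussian policy. In infinite horizon, Bayraktar, Hernandez, Yan and Zhu [4] adopt the same pointwise definitions of the optimal value and of an optimal policy.

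We ask what the function $v$ is. It is not the value of an MFC problem, because only the tagged agent's cost counts. The planner would like to use the other agents for her benefit, but the policy is *anonymous*: it sees positions and not identities. Under nondegenerate noise, the tagged agent and the population have equivalent laws at all later times, so she pays with positive probability for any force applied to the others. The closest earlier works that we know are [3] and [6]. They optimise a decoupled cost over open-loop controls, for which this constraint on feedbacks does not arise.

Our main result determines when anonymity has a cost. Let $m$ be the number of controls and $p\ge2$ the growth exponent of the control cost. If $p\le m$, then $v$ equals the value of a problem in which the controlled coordinates of the other agents are chosen freely (Theorem 3.2). If $p>m$, this fails (Theorem 3.3). For quadratic costs, two controls thus suffice and one does not, whatever the dimension of the state. For all $m$ and $p$, we show that $v$ retains little information about $\mu$ (Theorem 3.1), which obstructs the existence of a policy that is optimal at every point.

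The positive result is proved by hiding the population in a branching family of small moving traps, which also record its past. The proofs use several classical ideas:

- points have zero $p$-capacity in $\mathbb R^m$ when $2\le p\le m$ [9];
- in dimension at least two, finitely many points can be moved independently by one vector field, as in deterministic ensemble control [1];
- mixtures of diffusions are mimicked by a Markovian drift [11];
- controls can be approximated by functions of finitely many observations [12].

The negative result uses an energy estimate for small powers in the manner of Moser [13], and a density bound of the kind studied in [5].

Section 2 formulates the problem and Section 3 states the general results. The LQ case is solved in Section 4 and illustrated in Section 5. The proofs are given in Appendices A and B.

**Notations.** We fix $1\le m\le d$, write $x=(y,z)\in\mathbb R^m\times\mathbb R^{d-m}$, and identify $\mathbb R^m$ with $\mathbb R^m\times\{0\}$. The two components of other vectors carry superscripts $1$ and $2$, and $\mu^z$ is the $z$-marginal of $\mu$. When $m=d$, the variable $z$ is absent. The space $\mathcal P_2=\mathcal P_2(\mathbb R^d)$ carries the Wasserstein distance $\mathcal W_2$, and we set $M_2(\mu)^2=\int|x|^2d\mu$ and $\bar\mu=\int x\,d\mu$. The supremum norm of a path is $\|\cdot\|$, and $\mathrm{KL}$ is the relative entropy.

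## 2 Exploratory formulation with a tagged agent

We consider the model of [10] with additive control and constant volatility:

$$dX_s=\big(b(X_s,\mathbb P_{X_s})+\alpha_s\big)ds+dW_s,\qquad \alpha_s\in\mathbb R^m,$$

where $W$ is a $d$-dimensional Brownian motion. The running cost is $f(s,x,\mu,a)$, the terminal cost is $g(x,\mu)$, and the temperature is $\lambda\ge0$.

**Assumption 2.1.** The drift $b$ is Lipschitz on $\mathbb R^d\times\mathcal P_2$. The costs are continuous and, for some $p\ge2$,

$$|f(s,x,\mu,a)|+|g(x,\mu)|\le C\big(1+|x|^p+M_2(\mu)^p+|a|^p\big).$$

**Remark 2.1.** A control term $Ca$ with $C$ injective, together with a constant invertible volatility, reduces to this form by linear changes of state and action. A discount factor can be absorbed in $f$ and $g$.

A randomised policy is a Borel kernel $\pi(da|s,x,\mu)$ on $\mathbb R^m$. We denote its mean by $a_\pi$ and its differential entropy by $E_\pi$, with $\lambda E_\pi=0$ if $\lambda=0$. The class $\Pi$ consists of the policies such that:

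- $a_\pi$ is Lipschitz and of linear growth in $(x,\mu)$, uniformly in $s$;
- $\int|a-a_\pi|^p\pi(da)$ and $\lambda E_\pi$ are bounded;
- for each $s$, $\pi$ (for the distance $\mathcal W_p$) and $\lambda E_\pi$ are continuous in $(x,\mu)$.

This class contains the Gaussian policies with Lipschitz mean and constant nondegenerate covariance. It is stable under concatenation in time and under shifts of the action by Lipschitz fields.

Given $(t,x,\mu)$, write $\mu=q\delta_x+(1-q)\zeta$ with $q=\mu(\{x\})$ and $\zeta(\{x\})=0$. We call the agents who do not start from $x$ the *crowd*. The tagged agent $X$ and a member $X'$ of the crowd satisfy

$$dX_s=\big(b(X_s,\mu_s)+a_\pi(s,X_s,\mu_s)\big)ds+dW_s,\qquad X_t=x,\tag{2.1}$$

$$dX'_s=\big(b(X'_s,\mu_s)+a_\pi(s,X'_s,\mu_s)\big)ds+dW_s,\qquad X'_t\sim\zeta,\tag{2.2}$$

where $\mu_s=q\mathbb P_{X_s}+(1-q)\mathbb P_{X'_s}$. Thus $(\mu_s)$ is the McKean–Vlasov flow issued from $\mu$, and $X$ is the decoupled process. Only the separate laws of $X$ and $X'$ matter. The decoupled value is

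$$V^\pi(t,x,\mu)=\mathbb E\Big[\int_t^T(f_\pi-\lambda E_\pi)(s,X_s,\mu_s)\,ds+g(X_T,\mu_T)\Big],\tag{2.3}$$

with $f_\pi=\int f\,\pi(da)$. By the usual Lipschitz estimates, $V^\pi$ is continuous with polynomial growth. Hence $v=\inf_{\pi\in\Pi}V^\pi$ is upper semicontinuous, with values in $[-\infty,\infty)$.

We compare $v$ with two relaxations. The first, $v^{\rm sep}$, is the infimum of (2.3) when (2.2) may use a separate policy $\pi'\in\Pi$.

In the second, the controlled coordinates of the crowd become a control. We choose a $\sigma$-algebra $\mathcal G$ independent of $W^2$ and a $\mathcal G$-measurable variable $Z'_t\sim\zeta^z$. We also choose a continuous $\mathbb R^m$-valued process $Y'$, adapted to $\mathcal G\vee\sigma(W^2_r-W^2_t,\ t\le r\le s)$, with $\mathbb E\|Y'\|^2<\infty$. Equation (2.2) is replaced by

$$X'=(Y',Z'),\qquad dZ'_s=b^2(X'_s,\mu_s)\,ds+dW^2_s.\tag{2.4}$$

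Let $w(t,x,\mu)$ be the infimum of (2.3) over these choices and over $\pi\in\Pi$. Any solution of (2.2) is of this form, with $\mathcal G=\sigma(X'_t,W^1)$. Therefore

$$w\le v^{\rm sep}\le v.\tag{2.5}$$

**Remark 2.2.** If $m=d$, then $w$ is the infimum over $\pi$ and over all flows $\mu_s=q\mathbb P_{X_s}+(1-q)\zeta_s$, where $(\zeta_s)$ is an arbitrary continuous curve in $\mathcal P_2$. Indeed, gluing optimal couplings shows that such a curve is a uniform limit of marginal flows of piecewise linear processes.

## 3 The optimal decoupled value

Assumption 2.1 is in force, and $t<T$.

### 3.1 Dependence on the initial distribution

The crowd can be rearranged instantly and for free, provided that it does not cross the tagged agent.

**Theorem 3.1.** *Let $\xi\sim\zeta$ and let $\xi'$ be square integrable. Suppose that almost surely $\xi'-\xi\in\mathbb R^m$ and the segment $[\xi,\xi']$ does not contain $x$. Then $\mu'=q\delta_x+(1-q)\mathbb P_{\xi'}$ satisfies $v(t,x,\mu')=v(t,x,\mu)$.*

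**Proof.** See Appendix A.1. □

**Corollary 3.1.**

1. *If $m\ge2$, then $v(t,x,\mu)$ depends on $\mu$ only through $\mu(\{x\})$ and $\mu^z$.*
2. *If $d=1$, it depends on $\mu$ only through the masses of $(-\infty,x)$, $\{x\}$ and $(x,\infty)$.*
3. *If one policy $\pi^*$ attains $v(t,x,\mu)$ for all $\mu$, then $V^{\pi^*}(t,x,\mu)$ depends on $\mu$ only through $\mu^z$. In particular, it does not depend on $\mu$ when $m=d$.*

**Proof.** For 1, take $\xi'=(G,\xi^2)$ with $G$ an independent standard Gaussian vector. Given $\xi$, the values of $G$ for which $x\in[\xi,\xi']$ lie in a half-line, which is negligible. For 2, take $\xi'=x+\operatorname{sign}(\xi-x)$. For 3, take $\xi'=(y+\varepsilon(\xi^1-y),\xi^2)$ and let $\varepsilon\to0$. By continuity, $V^{\pi^*}(t,x,\mu)=V^{\pi^*}(t,x,\delta_y\otimes\mu^z)$. □

**Remark 3.1.** The gradient formula of [10, Theorem 3.1] differs from the classical one by a term $\mathcal H_\theta[V]$. In our setting, this term involves only the first $m$ components of $\partial_\mu V$. It therefore vanishes at any policy that is optimal for all $(t,x,\mu)$ and has a smooth value.

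### 3.2 The cost of anonymity

We now state the main results.

**Theorem 3.2.** *If $p\le m$, then $v=v^{\rm sep}=w$ on $[0,T)\times\mathbb R^d\times\mathcal P_2$.*

**Theorem 3.3.** *Let $p>m$, and take $b=0$, $g=0$ and*

$$f(s,x,\mu,a)=|a|^p+\int|y'|^2\,\mu(dy',dz').$$

*Then $v(t,x,\mu)>v^{\rm sep}(t,x,\mu)=w(t,x,\mu)$ for every $\lambda\ge0$, whenever $\mu(\{x\})=0$.*

**Remark 3.2.** For $m=d\ge2$, these results say the following about the equation $dX=a(s,X)ds+dW$. Fix $x\ne x'$ and any continuous curve $(\zeta_s)$ in $\mathcal P_2$. There are Lipschitz drifts $a_n$ whose solutions from $x$ and $x'$ satisfy

$$\mathbb E\int_0^T|a_n(s,X^{x}_s)|^d\,ds\to0,\qquad\int_0^T\mathcal W_2^2\big(\mathbb P_{X^{x'}_s},\zeta_s\big)\,ds\to0.$$

The first solution becomes a Brownian motion while the second follows the prescribed curve. The exponent $d$ cannot be increased.

**Proof.** See Appendices A.3 and A.4. □

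The rearrangement and the traps use arbitrarily large actions. We do not treat bounded action sets or controlled volatility. For $p>m$, we give a formula for $v$ only in the LQ case.

## 4 The linear quadratic case

Let $m=d$ and $p=2$, and take

$$b(x,\mu)=Bx+\bar B\bar\mu,\qquad f=\bar f(x,\bar\mu,a),\qquad g=\bar g(x,\bar\mu),$$

where $\bar f,\bar g$ are polynomials of degree at most two. Write their terms of degree two in $(x,a)$ as $x^\top Qx+2a^\top Ix+a^\top Na$ and $x^\top Px$. As in condition (H1)(i) of [10], assume $N>0$, $Q\ge I^\top N^{-1}I$ and $P\ge0$. Let $K$ solve

$$\dot K+Q+KB+B^\top K-(I+K)^\top N^{-1}(I+K)=0,\qquad K(T)=P,$$

and set

$$R(t)=\int_t^T\operatorname{tr}K(s)\,ds-(T-t)\,\lambda\log\int e^{-a^\top Na/\lambda}da,$$

the last term being zero if $\lambda=0$. Define a cone $\mathcal K(x,\mu)$ by

$$\mathcal K(x,\mu)=\begin{cases}\{0\}&\text{if }\mu=\delta_x,\\ \pm[0,\infty)&\text{if }d=1,\ \mu\ne\delta_x\text{ and }\mu\text{ is carried by }x\pm[0,\infty),\\ \mathbb R^d&\text{otherwise.}\end{cases}$$

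**Theorem 4.1.** *For every $d\ge1$ and $t<T$,*

$$v(t,x,\mu)=R(t)+\inf_{\mathrm a,e}\Big\{\int_t^T\bar f(\mathrm x_s,\mathrm x_s+e_s,\mathrm a_s)\,ds+\bar g(\mathrm x_T,\mathrm x_T+e_T)\Big\}.\tag{4.1}$$

*The infimum is over bounded Borel functions $\mathrm a$ and continuous functions $e$ with values in $\mathcal K(x,\mu)$, and*

$$\dot{\mathrm x}=B\mathrm x+\bar B(\mathrm x+e)+\mathrm a,\qquad \mathrm x_t=x.$$

**Proof.** See Appendix B. □

**Remark 4.1.** The examples below show that the pointwise statement of [10, Theorem B.1] does not hold. Its verification argument drops terms that are linear in $X_s-\bar\mu_s$. These are centred when the initial state has law $\mu$, but not for a tagged agent. This objection does not concern the averaged cost $\int V^\pi d\mu$, which is what the algorithms of [10] aim to minimise, or the numerical benchmarks given there.

## 5 Examples

We take $d=1$. The first two examples are those of [10], with costs written in terms of $x-\bar\mu$.

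### 5.1 Example 1: systemic risk

Let $b=\bar B(\bar\mu-x)$, $g=P(x-\bar\mu)^2$ and

$$f=Q(x-\bar\mu)^2+2Ia(x-\bar\mu)+\tfrac12a^2,\qquad Q\ge2I^2.$$

The socially optimal policy has decoupled value $K(t)(x-\bar\mu)^2+R(t)$. Both costs are nonnegative, and they vanish in (4.1) for $\mathrm a=e=0$. Hence

$$v(t,x,\mu)=R(t),$$

and the quadratic term disappears. With the parameters of [10] and $\lambda=0$, this gives $v(0,x,\mu)\approx0.387$, while the optimal social cost is about $0.613$.

### 5.2 Example 2: optimal trading

Let $b=0$, $f=a^2+2Ha$ and $g=P(x-\bar\mu)^2$. The infimum in (4.1) is attained at $\mathrm a=-H$ and $e=0$, so $v(t,x,\mu)=R(t)-H^2(T-t)$. The decoupled value of the socially optimal policy exceeds this by $P(x-\bar\mu)^2/(1+P(T-t))$.

### 5.3 Example 3: steering the mean

Let $b=0$, $f=a^2$ and $g=\bar\mu^2$. This model has exactly the form required in [10, Theorem B.1], whose formula depends on $\mu$ through the term $\bar\mu^2/(1+T-t)$. For $x>0$, Theorem 4.1 gives instead

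$$v(t,x,\mu)=R(t)+\frac{x^2}{1+T-t}\,\mathbf 1_{\{\mu((-\infty,x))=0\}}.$$

Thus $v$ is discontinuous in $\mu$. An arbitrarily small group to the left of the tagged agent can be sent far enough to bring the mean to zero.

## Appendix A. Proofs of the general results

We take $t=0$ and denote the initial position of the tagged agent by $x_0=(y_0,z_0)$. We assume $q<1$, as there is otherwise nothing to prove. Two standard facts are used.

**(F1)** By Girsanov's theorem, if $dX=\beta\,ds+dW$ with $\beta$ adapted, then $\mathrm{KL}(\mathbb P_X|\mathbb P_{X_0+W})\le\frac12\mathbb E\int|\beta|^2ds$. For two diffusions with unit volatility, the same initial law and Lipschitz drifts $\beta,\beta'$, the relative entropy of the first with respect to the second is $\frac12\mathbb E\int|\beta-\beta'|^2ds$, computed along the first.

**(F2)** Fix $\pi\in\Pi$. Suppose that $\mathbb E\|X^n-X\|^2\to0$, that every moment of $\|X^n\|$ is bounded in $n$, that $\sup_s\mathcal W_2(\mu^n_s,\mu_s)\to0$, and that $\mathbb E\int|u^n_s|^pds\to0$. Then the cost (2.3) along $(X^n,\mu^n)$, with the actions shifted by $u^n$, converges to the cost along $(X,\mu)$. Indeed, shifts preserve entropy, and the integrands converge in measure and are uniformly integrable.

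### A.1 Proof of Theorem 3.1

By symmetry, it suffices to show that $v(0,x_0,\mu)\le V^\pi(0,x_0,\mu')$ for each $\pi\in\Pi$. Fix $\delta\in(0,1)$. Choose $R\ge1+|x_0|+M_2(\mu)$ large, and then $\rho\in(0,1)$ small, so that the event

$$G=\{|\xi|+|\xi'|\le R,\ \operatorname{dist}(x_0,[\xi,\xi'])\ge3\rho\}$$

satisfies $\mathbb E[(R^2+|\xi|^2+|\xi'|^2)\mathbf 1_{G^c}]\le\delta$.

*Step 1: a transporting drift.* Let $\tau>0$ be small. For $s\le2\tau$, put $\Gamma_s=\xi+(s/\tau-1)_+(\xi'-\xi)$. Let $\varphi_s$ be the centred Gaussian density with variance $s\wedge\tau$ in each $y$-coordinate and $s$ in each $z$-coordinate. Define

$$n_s(x)=\mathbb E[\varphi_s(x-\Gamma_s)\,|\,G],\qquad c(s,x)=\frac{\mathbb E\big[(\Gamma^1_s+2(\xi'-\xi))\,\varphi_s(x-\Gamma_s)\,\big|\,G\big]}{n_s(x)},$$

and $U(s,x)=\mathbf 1_{s\ge\tau}\,(c(s,x)-y)/(2\tau)$.

We have $|c|\le3R$. For $s\ge\tau$, the gradient of $c$ is a covariance bounded by $CR^2/\tau$, so $U$ is Lipschitz in $x$. Differentiating each Gaussian gives

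$$\partial_sn=\tfrac12\Delta n-\operatorname{div}_y(Un).$$

By uniqueness for this equation, $(n_s)$ is the marginal flow of the diffusion $\tilde X$ with drift $U$ and initial law $\mathbb P(\xi\in\cdot\,|G)$.

*Step 2: the policy.* Let $\chi$ be Lipschitz and $[0,1]$-valued, equal to $0$ on $B(x_0,\rho)$ and to $1$ outside $B(x_0,2\rho)$. Let $\pi^\tau$ be Gaussian with unit covariance and mean $\chi U-b^1$ on $[0,2\tau)$, and equal to $\pi$ afterwards.

For any agent $(Y,Z)$, on $[0,2\tau]$, the derivative of $Y-W^1$ is a nonnegative multiple of $(c-W^1)-(Y-W^1)$. Hence $|Y_s|\le|Y_0|+3R+2\|W\|$. Apply Gronwall's lemma to $Z$, first in $L^2$ and then pathwise. On $[0,2\tau]$ we obtain, for every agent,

$$M_2(\mu_s)\le CR,\qquad\|X\|\le C(R+|X_0|+\|W\|),\tag{A.1}$$

where $C$ does not depend on $\delta,R,\rho,\tau$.

The tagged agent feels $\chi U$ only after leaving $B(x_0,\rho)$. For fixed $R$ and $\rho$, the probability that this happens before $2\tau$ is exponentially small in $1/\tau$. Since $|U|\le(3R+|y|)/(2\tau)$, her running cost on $[0,2\tau]$ tends to zero with $\tau$. Moreover, $X_{2\tau}\to x_0$ in every $L^k$. By the flow property,

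$$V^{\pi^\tau}(0,x_0,\mu)=\mathbb E\big[V^\pi(2\tau,X_{2\tau},\mu_{2\tau})\big]+o(1).\tag{A.2}$$

*Step 3: the law of the crowd.* Start $X'$ from $\xi$, with $W$ independent of $(\xi,\xi')$. By (F1), on $[0,2\tau]$,

$$\mathrm{KL}\big(\mathbb P_{\tilde X}\,\big|\,\mathbb P(X'\in\cdot\,|G)\big)=\frac12\int_0^{2\tau}\!\!\int\big(|(1-\chi)U|^2+|b^2(x,\mu_s)|^2\big)n_s\,dx\,ds.$$

This tends to zero, because the mass of $n_s$ in $B(x_0,2\rho)$ is exponentially small in $1/\tau$. By Pinsker's inequality and (A.1), the law of $X'_{2\tau}$ given $G$ converges in $\mathcal W_2$ to that of $\xi'$ given $G$. Using (A.1) on $G^c$, we get

$$\limsup_{\tau\to0}\mathcal W_2^2(\mu_{2\tau},\mu')\le C\delta.$$

We conclude from (A.2) and the continuity of $V^\pi$, letting $\tau\to0$ and then $\delta\to0$. □

### A.2 A barrier of small cost

The condition $p\le m$ enters through the following lemma. The function $\psi$ will be a repulsive radial drift, and $F$ a Lyapunov function for it.

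**Lemma A.1.** *Let $2\le p\le m$, $L,\varepsilon>0$ and $R\in(0,1/2]$. There exist $r\in(0,R/2)$ and smooth functions $\psi,F\ge0$ on $(r,\infty)$, vanishing on $[2R,\infty)$, such that $F'\le0$, $F(R)\le\varepsilon$ and*

$$\tfrac12F''+\Big(\frac{m-1}{2\rho}+\psi-L\Big)F'+\psi^p\le\varepsilon\qquad\text{for }\rho>r.\tag{A.3}$$

*Moreover, $\psi(\rho)\le p/(\rho-r)$, and there is $c>0$ such that $F(r+\eta)\ge c\,\eta^{-p-1}$ for small $\eta>0$.*

**Proof.** Put $\ell(\rho)=\log(\rho/r)$ and

$$\alpha=\frac{p+2}{2\rho\ell},\qquad\omega=\rho^{m-1}\ell^{p+2}e^{-2L\rho},\qquad G(\rho)=\frac1{\omega(\rho)}\Big(1+2\int_r^\rho\omega\alpha^p\Big).$$

Let $\chi$ be a smooth cutoff, equal to $1$ on $[0,R]$ and to $0$ on $[2R,\infty)$. Set $\psi=\chi\alpha$ and $F(\rho)=\int_\rho^\infty\chi G$. We have

$$\frac{\omega'}{\omega}=\frac{m-1}\rho+2\alpha-2L,\qquad G'=2\alpha^p-\frac{\omega'}{\omega}G,$$

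so the left side of (A.3) vanishes on $(r,R]$.

Now let $r\to0$ with $R$ and $L$ fixed. Since $p\le m$,

$$\int_r^{2R}\omega\alpha^p\le C\int_r^{2R}\rho^{m-p}\,\ell^2\,\frac{d\rho}\rho\le C\ell(R)^3.$$

On $[R,2R]$, it follows that $G\le C\ell(R)^{1-p}$ and $\alpha\le C/\ell(R)$. Thus $G$, $G'$ and $\alpha$ tend to zero uniformly on this interval. This gives (A.3) and $F(R)\le\varepsilon$ for small $r$.

The last two bounds follow from $\rho\ell\ge\rho-r$, and from $G\ge1/\omega\ge c(\rho-r)^{-p-2}$ near $r$. □

### A.3 Proof of Theorem 3.2

Fix a policy $\pi$ and a control $Y'$ in the definition of $w$. Let $X$, $X'=(Y',Z')$ and $(\mu_s)$ solve (2.1) and (2.4). By (2.5), it suffices to bound $v(0,x_0,\mu)$ by the corresponding cost.

*Step 1: reductions.* By Gronwall's lemma and (F2), the following two modifications change the cost arbitrarily little.

First, shift $\pi$ so that $b^1+a_\pi$ is replaced by its projection on a large ball. We may thus assume that $b^1+a_\pi$ is bounded.

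Second, replace $Y'$ by its linear interpolation on a fine grid, delayed by one step. Approximate each grid value in $L^2$ by a finite sum of terms $\mathbf 1_A\phi$, where $A\in\mathcal G$ and $\phi$ is a bounded Lipschitz function of finitely many past values of $W^2$. We may thus assume that $Y'=\Phi(\Lambda,W^2)$, where $\Lambda$ is $\mathcal G$-measurable and takes finitely many values. Each $\Phi(l,\cdot)$ is a nonanticipative Lipschitz map on path space, whose values are uniformly bounded and uniformly Lipschitz in time. The initial value $\hat y_l=\Phi(l,\cdot)_0$ depends only on $l$. Adding small constants, we make the $\hat y_l$ distinct and different from $y_0$.

For a continuous path $z$, let $\omega$ be the unique solution of

$$\omega_s=z_s-z_0-\int_0^sb^2\big(\Phi(l,\omega)_r,z_r,\mu_r\big)dr,$$

where $z_0$ is here the initial value of the path. Put $\Psi(l,z)=\Phi(l,\omega)$. By Gronwall's lemma, $\Psi$ has the same properties as $\Phi$, and

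$$Y'=\Psi(\Lambda,Z').$$

Let $L$ bound $|b^1+a_\pi|$, $|\Psi|$, and the Lipschitz constants of $\Psi$ in time and in the path.

Since $m\ge2$, Corollary 3.1 allows us to assume that the crowd starts from $(\hat y_\Lambda,Z'_0)$. We take $W$ independent of $(\Lambda,Z'_0)$.

We shall shift $\pi$ by a bounded field $u(s,x)\in\mathbb R^m$, Lipschitz in $x$, which vanishes for $|y|\ge L+3$. Outside this cylinder, the $y$-drift is bounded by $L$. Considering the last visit to the cylinder, and then applying Gronwall's lemma to the $z$-component, we find that every agent $\tilde X=(\tilde Y,\tilde Z)$ satisfies

$$\|\tilde X\|\le C(1+|\tilde X_0|+\|W\|),\qquad|\tilde Z_s-\tilde Z_r|\le\varpi(|s-r|).\tag{A.4}$$

Here $\varpi$ is a random modulus of continuity depending only on $(\tilde X_0,W)$. Neither $C$ nor $\varpi$ depends on $u$.

*Step 2: a tree of traps.* Fix $n\ge2$ and set $t_k=kT/n$. Cut $[-n,n]^{d-m}$ into finitely many cubes of diameter at most $1/n$, indexed by $j$ and with centres $z^j$. If $m=d$, there is a single index.

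A *history* of length $k\in\{0,\dots,n-1\}$ is a sequence $h=(l,j_1,\dots,j_k)$. Its target is $\hat y_h=\Psi(l,\hat z)_{t_k}$, where $\hat z$ is the polygonal path with values $z^{j_1},z^{j_1},z^{j_2},\dots,z^{j_k}$ at times $t_0,\dots,t_k$. For $k=0$ the target is $\hat y_l$.

By induction on $k$, we attach to each history of length $k$ an affine path $\gamma_h:[t_k,t_{k+1}]\to\mathbb R^m$, and we choose radii $r_k<R_k$.

- For $k=0$, the path starts at $\hat y_l$. For $k\ge1$, a history $(h',j)$ starts at $\gamma_{h'}(t_k)+c_{h',j}$, where the $c_{h',j}$ are distinct vectors of norm at most $r_{k-1}/4$. All starting points at stage $k$ are then distinct.
- The endpoint $\gamma_h(t_{k+1})$ is within $1/n$ of $\hat y_h$, and is chosen so that no two paths of stage $k$ coincide at any time. Two paths meet only if the difference of their endpoints lies in a given half-line. As $m\ge2$, almost every choice works.
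- We take $R_k\le1/n$ so small that the paths of stage $k$ stay more than $4R_k$ apart. We also require $R_k\le r_{k-1}/2$ if $k\ge1$, and $R_0\le\min_l|\hat y_l-y_0|$.
- We apply Lemma A.1 with $R_k$, $\varepsilon=n^{-2}$ and $L_k=L+\max_h|\dot\gamma_h|$. This gives $r_k$, $\psi_k$ and $F_k$.

The *trap* $h$ is the region $|y-\gamma_h(s)|\le r_k$.

The field depends on three more parameters $\delta,\kappa,\eta$, which will be chosen in this order, with $\eta<\min_kr_k$. Let $c_h:\mathbb R^{d-m}\to\bar B(0,r_k/4)$ be Lipschitz and equal to $c_{h,j}$ on the cube $j$ shrunk by the factor $1-\delta$. At the last stage, take $c_h=0$.

For $s\in[t_k,t_{k+1})$ and $D=y-\gamma_h(s)$ with $|D|\le2R_k$, put

$$u(s,x)=-(1-\vartheta)\,\kappa\big(D-c_h(z)\big)+\vartheta\,\psi_k\big(|D|\vee(r_k+\eta)\big)\frac D{|D|},\qquad\vartheta=1\wedge\frac{(|D|-r_k)_+}\eta.$$

Put $u=0$ elsewhere. Inside a trap, this field confines the agents and sorts them according to $z$. Outside, it repels. It is of the kind described in Step 1, and $|u|\le C_n/\eta$, where $C_n$ denotes constants that may depend on all choices except $\eta$.

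Let $\pi^n\in\Pi$ be $\pi$ shifted by $u$. Under $\pi^n$, denote the tagged agent by $X^n$, a member of the crowd by $(Y^n,Z^n)$, and the flow by $\mu^n$.

*Step 3: the crowd follows the traps.* By (F1) and (A.4), the relative entropy of the law of $Z^n_{t_k}$ with respect to that of $Z'_0+W^2_{t_k}$ is bounded independently of $u$. The latter law has a density for $k\ge1$. Recall the inequality

$$P(A)\le\frac{\mathrm{KL}(P|P')+\log2}{\log(1/P'(A))}.$$

It lets us fix $\delta$, independently of $\kappa$ and $\eta$, so that with probability at least $1-1/n$ no $Z^n_{t_k}$ with $k\ge1$ lies in the part of $[-n,n]^{d-m}$ not covered by the shrunk cubes. Also, $\mathbb P(\|Z^n\|>n)\to0$ by (A.4). Outside these exceptional events, $\Lambda$ and the cubes visited at $t_1,\dots,t_k$ define a history $H_k$.

As long as the agent is in a trap $h$ of stage $k$, the difference $D_s=Y^n_s-\gamma_h(s)$ satisfies

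$$D_s=e^{-\kappa(s-t_k)}D_{t_k}+\int_{t_k}^s\kappa e^{-\kappa(s-r)}c_h(Z^n_r)\,dr+\int_{t_k}^se^{-\kappa(s-r)}\big(\beta_r\,dr+dW^1_r\big),$$

with $|\beta|\le L_k$. If $|D_{t_k}|\le r_k/4$, the sum of the first two terms has norm at most $r_k/4$.

As $\kappa\to\infty$, the third term tends to zero uniformly in $s$, by integration by parts and the continuity of $W$. At $s=t_{k+1}$, the difference between the sum of the first two terms and $c_h(Z^n_{t_{k+1}})$ tends to zero by (A.4). Both errors have bounds that tend to zero almost surely and do not depend on $\eta$. Fix $\kappa$ so that, with probability at least $1-1/n$, all these bounds are below $\min_kr_k/8$.

On the intersection of these events, an agent who starts stage $k$ within $r_k/4$ of $\gamma_{H_k}$ remains in that trap. She then starts the next stage within $r_{k+1}/4$ of $\gamma_{H_{k+1}}$. Since $D_0=0$, she is in trap $H_k$ throughout stage $k$, for every $k$.

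During stage $k$, she is therefore within $C/n$ of the segment $[\hat y_{H_{k-1}},\hat y_{H_k}]$, with $H_{-1}=H_0$. Moreover,

$$|\hat y_{H_k}-\Psi(\Lambda,Z^n)_{t_k}|\le L\big(1/n+\varpi(T/n)\big).$$

Since $\Psi$ is Lipschitz in time, $\|Y^n-\Psi(\Lambda,Z^n)\|\to0$ in probability. By the domination (A.4), and whatever the choice of $\eta$,

$$\mathbb E\|Y^n-\Psi(\Lambda,Z^n)\|^2\to0.\tag{A.5}$$

*Step 4: the tagged agent avoids the traps.* Let $\rho^h_s$ be the distance from the $y$-component of $X^n_s$ to $\gamma_h(s)$. Let $\theta$ be the first time at which $\rho^h_s\le r_k+\eta$ for a path of the current stage $k$.

At time $t_k$, $k\ge1$, the ball of radius $R_k$ around each new path lies strictly inside its parent's trap. Hence, if $\theta\ge t_k$, the agent starts stage $k$ with $\rho^h_{t_k}\ge R_k$ for all $h$. For $k=0$ this holds by the choice of $R_0$.

Apply Itô's formula to $\sum_hF_k(\rho^h_s)$ on $[t_k,t_{k+1}\wedge\theta]$. At most one term is nonzero at a time, and the sum starts below $n^{-2}$. Where $F_k(\rho^h)\neq0$, the drift of $\rho^h$ is at least $\frac{m-1}{2\rho^h}+\psi_k(\rho^h)-L_k$. From $F_k'\le0$ and (A.3), we get

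$$F_k(r_k+\eta)\,\mathbb P(t_k<\theta\le t_{k+1})+\mathbb E\int_{t_k\wedge\theta}^{t_{k+1}\wedge\theta}|u(s,X^n_s)|^pds\le\frac{1+T}{n^2}.$$

By the lower bound on $F_k$, we have $\mathbb P(\theta\le T)\le C_n\eta^{p+1}$ for small $\eta$. After $\theta$, we use $|u|\le C_n/\eta$. Summing over $k$ gives

$$\mathbb E\int_0^T|u(s,X^n_s)|^pds\le\frac{1+T}n+C_n\eta.\tag{A.6}$$

We choose $\eta$ so that $C_n\eta\le1/n$.

*Step 5: conclusion.* Set

$$\Delta_n(s)=\mathbb E\sup_{r\le s}\big(|X^n_r-X_r|^2+|Z^n_r-Z'_r|^2\big).$$

Since $Y'=\Psi(\Lambda,Z')$, (A.5) gives, uniformly in $s$,

$$\mathbb E|Y^n_s-Y'_s|^2+\mathcal W_2^2(\mu^n_s,\mu_s)\le C\Delta_n(s)+o(1).$$

The equations for $X^n$ and $Z^n$, together with (A.6) and $p\ge2$, then yield $\Delta_n(s)\le C\int_0^s\Delta_n(r)\,dr+o(1)$. Here $C$ depends only on $T,b,a_\pi,L$. Thus $\Delta_n(T)\to0$.

By (F2), $V^{\pi^n}(0,x_0,\mu)$ converges to the cost of $(\pi,Y')$. This proves $v\le w$. □

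### A.4 Proof of Theorem 3.3

*Step 1: reduction.* Let $\gamma_\lambda$ be the probability measure proportional to $e^{-|a|^p/\lambda}da$, and put $c_\lambda=-\lambda\log\int e^{-|a|^p/\lambda}da$. For $\lambda=0$, take $\gamma_0=\delta_0$ and $c_0=0$. Then, for some $c>0$,

$$\int|a|^p\pi(da)-\lambda E_\pi\ge c_\lambda+c\,|a_\pi|^p.\tag{A.7}$$

For $\lambda=0$ this is Jensen's inequality. For $\lambda>0$, the left side equals $c_\lambda+\lambda\,\mathrm{KL}(\pi|\gamma_\lambda)$. We then use the variational formula for entropy and the bound $\log\int e^{\theta\cdot a}d\gamma_\lambda\le C|\theta|^{p/(p-1)}$. This bound follows from symmetry for $|\theta|\le1$ and from Young's inequality otherwise.

Give the tagged agent the policy $\gamma_\lambda$, and give the crowd the mean action $-ky$ with $k\to\infty$. Together with (A.7), this shows that $w=v^{\rm sep}=Tc_\lambda$.

Suppose that $v=Tc_\lambda$. Freezing the flow in the mean actions of a minimising sequence, we obtain Lipschitz drifts $a_n(s,x)\in\mathbb R^m$ such that

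$$A_n:=\int_0^T\!\!\int|a_n|^p\,d\nu^n_s\,ds\to0,\qquad\int_0^T\!\!\int|y|^2\,d\mu^n_s\,ds\to0.\tag{A.8}$$

Here $\nu^n$ and $\mu^n$ are the marginal flows of $dX=a_n\,ds+dW$, started from $\delta_{x_0}$ and from $\mu$.

By cutoff and mollification at fixed $n$, we may assume that $a_n\in C_c^\infty((0,T)\times\mathbb R^d)$. Both flows then have smooth positive densities for $s>0$. Moreover, $\nu^n_s(x)\le C_ns^{-d/2}e^{-|x-x_0|^2/(C_ns)}$, see [2]. We drop the index $n$; the constants below do not depend on it.

*Step 2: the tagged density is close to the heat kernel.* For $1\le r\le\infty$, set $[\phi]_r=\int\|\phi(\cdot,z)\|_{L^r(\mathbb R^m)}dz$. The heat semigroup $(P_\tau)$ satisfies

$$[P_\tau\phi]_\infty\le C\tau^{-\frac m{2p}}[\phi]_p,\qquad[\nabla_yP_\tau\phi]_\infty\le C\tau^{-\frac12-\frac m{2p}}[\phi]_p.$$

Both singularities are integrable, because $p>m$.

Put $\epsilon_s=\nu_s-P_s\delta_{x_0}$ and $S=\int_0^Ts^p[\epsilon_s]_\infty ds$, which is finite by the Gaussian bound. Duhamel's formula gives

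$$s^p\epsilon_s=\int_0^s\Big(p\,r^{p-1}P_{s-r}\epsilon_r-r^p\operatorname{div}_yP_{s-r}(a\nu_r)\Big)dr.$$

By Hölder's inequality,

$$[\epsilon_r]_p\le[\epsilon_r]_1^{1/p}[\epsilon_r]_\infty^{1-1/p},\qquad[a\nu_r]_p\le\Big(\int|a|^p\nu_r\,dx\Big)^{1/p}[\nu_r]_\infty^{1-1/p}.$$

We also have $[\nu_r]_\infty\le[\epsilon_r]_\infty+Cr^{-m/2}$. Integrating in $s$ and applying Hölder's inequality in time, we obtain

$$S\le C\Big(\sup_r[\epsilon_r]_1^{1/p}+A^{1/p}\Big)(1+S)^{1-1/p}.$$

By (F1) and Pinsker's inequality, $\sup_r[\epsilon_r]_1\le CA^{1/p}$. Hence $S\to0$.

*Step 3: an estimate valid for every drift.* Let $B$ be the unit ball of $\mathbb R^m$. Choose $\sigma>1$ such that $H^1(B)\subset L^{2\sigma}(B)$, and fix $\vartheta\in(1/\sigma,1)$. Put $h=\mu/\nu$ and $\Phi=\mu^\vartheta\nu^{1-\vartheta}$. Since $\mu$ and $\nu$ solve the same Fokker–Planck equation,

$$\partial_s\Phi+\operatorname{div}_y(a\Phi)-\tfrac12\Delta\Phi=\frac{2(1-\vartheta)}\vartheta\,|\nabla h^{\vartheta/2}|^2\,\nu.$$

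We have $0\le\int\Phi_s\,dx\le1$ by Hölder's inequality. Testing against cutoff functions that increase to $1$ gives

$$\int_0^T\!\!\int|\nabla h^{\vartheta/2}|^2\,\nu\,dx\,ds\le\frac\vartheta{2(1-\vartheta)}.\tag{A.9}$$

*Step 4: contradiction on a slice.* Let $\mathcal Q=[T/2,T]\times\{|z|\le1\}$. The $z$-component is an uncontrolled Brownian motion. Hence $\int\mu_s(y,z)\,dy$ does not depend on $n$, and lies between two positive constants almost everywhere on $\mathcal Q$.

By Step 2, (A.8), (A.9) and Markov's inequality, we can choose for each $n$ such a point $(s,z)\in\mathcal Q$ with

$$\sup_y|\epsilon_s(y,z)|\to0,\qquad\int|y|^2\mu_s(y,z)\,dy\to0,\qquad\int|\nabla_yh^{\vartheta/2}|^2\nu_s(y,z)\,dy\le C.$$

By the first property, $\nu_s(\cdot,z)$ lies between two positive constants on $B$ for large $n$. By the third, and since $h^\vartheta\le1+h$, the functions $h^{\vartheta/2}(s,\cdot,z)$ are bounded in $H^1(B)$.

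Consequently, the functions $\mu_s(\cdot,z)$ are bounded in $L^{\vartheta\sigma}(B)$ with $\vartheta\sigma>1$, and so are uniformly integrable on $B$. By the second property, however, they concentrate a fixed positive mass at $y=0$. This contradiction shows that $v>Tc_\lambda$. □

## Appendix B. Proof of Theorem 4.1

Write $J(\mathrm a,e)$ for the expression in braces in (4.1), and put $\Theta=N^{-1}(I+K)$.

*Step 1: lower bound.* Given $\pi\in\Pi$, set

$$\mathrm x_s=\mathbb EX_s,\qquad\mathrm a_s=\mathbb E\,a_\pi(s,X_s,\mu_s),\qquad e_s=\bar\mu_s-\mathrm x_s.$$

These satisfy the differential equation of the theorem. We have $e_s\in\mathcal K(x,\mu)$: this is clear if $\mu=\delta_x$, and for $d=1$ it holds because solutions driven by the same noise stay ordered.

The process $\tilde X=X-\mathrm x$ is centred and $\bar\mu_s$ is deterministic, so the cost splits into a mean part and a fluctuation part. Itô's formula for $\tilde X^\top K\tilde X$ gives

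$$V^\pi=J(\mathrm a,e)+\int_t^T\operatorname{tr}K\,ds+\mathbb E\int_t^T\Big(\int\big|N^{1/2}(a-\mathrm a_s+\Theta_s\tilde X_s)\big|^2\pi(da)-\lambda E_\pi\Big)ds.$$

By Gibbs' variational principle, the last integrand is minimised by the law $\mathcal N(\mathrm a_s-\Theta_s\tilde X_s,\frac\lambda2N^{-1})$. Hence $V^\pi\ge J(\mathrm a,e)+R(t)$.

*Step 2: two remote groups.* Fix $(\mathrm a,e)$. Let $\mathcal J\subset\{+,-\}$ be empty if $\mathcal K=\{0\}$, consist of the appropriate sign if $\mathcal K$ is a half-line, and contain both signs otherwise.

By uniform approximation, we may assume that $e=\sum_{j\in\mathcal J}\phi_j$, where each $\phi_\pm$ is $C^1$ and the first coordinate of $\pm\phi_\pm$ is at least $2c$ for some $c>0$. For small $\varepsilon>0$, set

$$\mu^\varepsilon=(1-|\mathcal J|\varepsilon)\,\delta_x+\varepsilon\sum_{j\in\mathcal J}\delta_{x+\phi_j(t)/\varepsilon}.$$

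By Corollary 3.1, $v$ is unchanged if we move mass $\varepsilon$ of the crowd to each remote atom, and the rest of the crowd arbitrarily close to $x$. When $d=1$, we keep each agent on her side of $x$. Upper semicontinuity then gives $v(t,x,\mu)\le v(t,x,\mu^\varepsilon)$.

*Step 3: upper bound.* Let $\chi_\pm(\xi)=1\wedge(\pm\xi_1/c-1)_+$, where $\xi_1$ is the first coordinate of $\xi$. Consider the Gaussian policy with covariance $\frac\lambda2N^{-1}$ whose mean at $(s,x',\mu')$ is

$$\mathrm a_s-\Theta_s(x'-\mathrm x_s)+\bar B(\mathrm x_s+e_s-\bar\mu')+\frac1\varepsilon\sum_{j\in\mathcal J}\chi_j\big(\varepsilon(x'-\mathrm x_s)\big)\big(\dot\phi_j-(B-\Theta)\phi_j\big)(s).$$

For any agent $\hat X$, the process $S=\varepsilon(\hat X-\mathrm x)$ solves

$$dS=\Big((B-\Theta)S+\sum_{j\in\mathcal J}\chi_j(S)\big(\dot\phi_j-(B-\Theta)\phi_j\big)\Big)ds+\varepsilon\,dW.$$

This drift is Lipschitz and does not depend on $\varepsilon$. The functions $0$ and $\phi_j$ solve the equation without noise. Starting from $\mu^\varepsilon$, we therefore have $\|S\|\le C\varepsilon\|W\|$ for the tagged agent, and $\|S-\phi_j\|\le C\varepsilon\|W\|$ for group $j$.

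Along the tagged path, the last term of the mean action vanishes unless $\|W\|\ge c/(C\varepsilon)$, so it tends to zero in $L^2$. Thus $X-\mathrm x$ converges in $L^2$, uniformly in time, to the centred solution of $d\tilde X=(B-\Theta)\tilde X\,ds+dW$ with $\tilde X_t=0$.

It follows that $\bar\mu_s\to\mathrm x_s+\sum_j\phi_j(s)=\mathrm x_s+e_s$ uniformly, so the third term of the mean action also tends to zero. The identity of Step 1 shows that the cost converges to $J(\mathrm a,e)+R(t)$. □
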